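# Intersection cuts of dimension polylogarithmic in the determinant do not suffice for the corner polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Cornuéjols and Zambelli proved that all nontrivial facets of a corner polyhedron come from lattice-free convex sets. We ask how many dimensions these sets need in the pure integer case, in terms of the determinant $D$ of the basis. Polylogarithmically many are not enough. For every large $D$ there is a one-row corner polyhedron on which all intersection cuts of dimension up to $2^{(\log D)^{1/2-o(1)}}$ together leave a multiplicative gap of $D^{1-o(1)}$, whereas Gomory mixed integer cuts never leave a gap larger than $D$. On the other hand, each nontrivial facet is an intersection cut of dimension $O(D^{1/3}\log^{2/3}D)$.

Keywords: integer programming, corner polyhedron, intersection cut, lattice closure, integrality gap

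Let $B$ be a feasible basis of the pure integer set $Ax=b$, $x\in\mathbb Z^n_+$, where $A\in\mathbb Z^{m\times n}$ has rank $m$ and $b\in\mathbb Z^m$. Let $N$ be the set of nonbasic indices and let $D=|\det A_B|$. Gomory's *corner polyhedron* [12], written corner$(B)$, is the convex hull of the solutions of

$$x_B=\bar b-\sum_{j\in N}\bar a_jx_j,\qquad x_N\ge 0,\qquad x\in\mathbb Z^n, \tag{1}$$

where $\bar b=A_B^{-1}b$ and $\bar a_j$ is column $j$ of $A_B^{-1}A$. The linear relaxation $P(B)$ of (1) is a translated cone with apex $\bar x$. Let $\bar r^j$ be its extreme ray whose nonbasic part is the $j$th unit vector.

The group $A_B^{-1}\mathbb Z^m/\mathbb Z^m$ has order $D$. If $g_j$ and $\bar g$ are the classes of $\bar a_j$ and $\bar b$, the solutions of (1) correspond to the vectors $x_N\in\mathbb Z^N_+$ with $\sum_j x_jg_j=\bar g$. We assume throughout that corner$(B)$ is nonempty and that $\bar g\neq0$. The nontrivial valid inequalities then have the form $\gamma x_N\ge1$ with $\gamma\ge0$. Such an inequality is *dominated* by $\gamma'x_N\ge1$ if $\gamma'\le\gamma$. We write $\log$ for the logarithm to base 2.

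Let $C$ be a closed convex set whose interior contains $\bar x$ and no integer point. The *intersection cut* of Balas [3] is $\sum_{j\in N}x_j/\alpha_j\ge1$, where $\alpha_j=\sup\{\alpha:\bar x+\alpha\bar r^j\in C\}$. Conforti, Cornuéjols and Zambelli [8] proved that these cuts include all nontrivial facets of corner$(B)$. Their set $C$ may involve all the integer variables, basic and nonbasic, even when (1) has a single row. We ask how far this can be avoided.

Call an intersection cut *$d$-dimensional* if it is defined by a set

$$C=\{x\in\mathbb R^n: Wx\in K\}, \tag{2}$$

where $W\in\mathbb Z^{d\times n}$ and $K\subseteq\mathbb R^d$ is a closed convex set whose interior contains $W\bar x$ and no point of $\mathbb Z^d$. A $d$-dimensional cut is also $(d+1)$-dimensional. By Lovász's description of maximal lattice-free sets (see [4]), any admissible $C$ whose lineality space has codimension at most $d$ lies in a set (2). This applies in particular to polyhedra with at most $d$ facets.

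The group is generated by at most $\log D$ elements, and a vertex of corner$(B)$ has at most $\log D$ nonzero nonbasic coordinates [12]. One might therefore expect dimension $(\log D)^{O(1)}$ to give all facets, or at least a good approximation. Theorem 5 refutes both expectations. In the worst case these cuts improve on Gomory mixed integer cuts only by a factor $D^{o(1)}$.

The closest earlier results concern the relaxations

$$P_W=\{x\in P(B):Wx\in\mathbb Z^d\}.$$

The intersection of their convex hulls over $W\in\mathbb Z^{d\times n}$ is the $d$-dimensional lattice closure of Dash, Günlük and Morán [9]. For $d=1$, Basu and Molinaro [5] showed that its gap on pure integer corner relaxations is unbounded. Paat, Schlöter and Weismantel [15] gave one matrix $W$ with $O(\sqrt D)$ rows such that $\operatorname{conv}P_W=\text{corner}(B)$. Theorem 6 lowers this exponent to $1/3$, up to logarithms, when $W$ may depend on the facet.

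Lower bounds on the number of integer variables in a formulation of a whole knapsack polytope appear in [7, 18]. They do not apply to closures, where each cut has its own $W$. Averkov, Basu and Paat [1] studied approximation by lattice-free sets with few facets when the nonbasic variables are continuous.

**Lemma 1.** *The intersection cut defined by* (2) *is valid for $P_W$. Conversely, if $\gamma\in\mathbb Q^N_+$ and $\gamma x_N\ge1$ is valid for $P_W$, where $W\in\mathbb Z^{d\times n}$, then it is dominated by a $d$-dimensional intersection cut.*

*Proof.* View $P_W$ as the mixed integer corner relaxation
$$z=W\bar x+\sum_{j\in N}(W\bar r^j)x_j,\qquad z\in\mathbb Z^d,\qquad x_N\in\mathbb R^N_+.$$
The first assertion is Balas' theorem for this set. Theorem 4 of [8] states that $0\ge1$ is an intersection cut if the set is empty, and that otherwise every minimal valid inequality $\gamma'x_N\ge1$ with rational coefficients is one. The convex sets constructed there have the form $K\times\mathbb R^N$. In the nonempty case the valid vectors $\gamma'\le\gamma$ form a rational polytope. A vertex minimizing $\sum_j\gamma'_j$ is rational and minimal. □

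The next lemma is the benchmark for our lower bound.

**Lemma 2.** *If $\gamma x_N\ge1$ is valid for* corner$(B)$*, then $D\gamma x_N\ge1$ is dominated by a Gomory mixed integer cut, which is a 1-dimensional intersection cut.*

*Proof.* Let $J=\{j:\gamma_j<1/D\}$. Each element of the subgroup generated by the $g_j$, $j\in J$, is a sum of fewer than $D$ of them. By validity, $\bar g$ is not in this subgroup. Hence some $u\in\mathbb Z^m$ has $u\bar b\notin\mathbb Z$ and $u\bar a_j\in\mathbb Z$ for all $j\in J$.

Let $f_0$ and $f_j$ be the fractional parts of $u\bar b$ and $u\bar a_j$. The Gomory mixed integer cut of the aggregated row is the intersection cut of a split. Its coefficients $\min\{f_j/f_0,(1-f_j)/(1-f_0)\}$ vanish on $J$ and are at most 1 elsewhere. □

The lower bound starts from a set of 0/1 points defined by local constraints. On this set, a certain real linear function takes only the values 0 and 1, yet agrees with no polynomial of low degree over $\mathbb F_2$.

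The construction combines Shamir's secret sharing [19], its multiplication property [6], and Tseitin's flow constraints [21]. Using shares to hide information from local views is familiar from zero-knowledge proofs [13]. The final parity count is of the kind used by Frankl and Wilson [11].

**Lemma 3.** *Let $k$ be a sufficiently large integer and $s=2^{k^2-2k}$. There exist an integer $t$ with $s<t\le2^{k^2+2k}$, a set $\Omega\subseteq\{0,1\}^t$ and a linear function $\ell:\mathbb R^t\to\mathbb R$ such that*

*(i) $\Omega$ is defined by at most $2t$ constraints, each depending on at most three coordinates;*

*(ii) $\ell(\Omega)\subseteq\{0,1\}$, and $\ell=1$ at an odd number of points of $\Omega$;*

*(iii) every assignment of values to at most $s$ coordinates extends to an even number of points of $\Omega$.*

*Proof.* Let $h=2^{k-1}$. Consider the complete tree of depth $k$, with root $o$, in which each internal node $\nu$ has children $\nu_1,\dots,\nu_{2h}$. Let $V$ be the set of leaves and $V_\nu$ the set of leaves below $\nu$. Write $|V|=2^{k^2}=2Q$. Fix a leaf $a_0$ and a prime $q$ with $2Q<q<4Q$.

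By interpolation, there are $c_1,\dots,c_{2h}\in\mathbb F_q$ such that $p(0)=\sum_ic_ip(i)$ for every polynomial $p$ of degree less than $2h$. Extend any $f:V\to\mathbb F_q$ to the internal nodes by $f(\nu)=\sum_ic_if(\nu_i)$. Call $f$ *consistent* if, for each internal $\nu$, the map $i\mapsto f(\nu_i)$ is given by a polynomial of degree less than $h$. For each $\nu$ this amounts to $h$ homogeneous linear equations in the values $f(a)$, $a\in V_\nu$.

If $f$ is consistent, interpolating the squares of these polynomials gives $f(\nu)^2=\sum_ic_if(\nu_i)^2$. Let $\hat c_a$ be the product of the $c_i$ along the path to the leaf $a$. Then
$$f(o)=\sum_{a\in V}\hat c_af(a),\qquad f(o)^2=\sum_{a\in V}\hat c_af(a)^2 .$$

On the variables $z\in\{0,1\}^V$ and $f\in\mathbb F_q^V$ impose $z_{a_0}=0$, the consistency equations, and

$$\sum_{a\in V}\big(z_a-\hat c_af(a)\big)=0,\qquad \sum_{a\in V}\hat c_af(a)\big(f(a)-Q\big)=0\qquad\text{in }\mathbb F_q. \tag{3}$$

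Each consistency equation and each equation of (3) has the form $\sum_{a\in V_\nu}\psi_a(z_a,f(a))=0$. We replace it by local equations. Since $|V_\nu|$ is a power of 2, we may place an arbitrarily oriented hypercube graph on $V_\nu$, using a separate copy for each equation. Give every edge a flow variable in $\mathbb F_q$, and require the net outflow at each vertex $a$ to be $\psi_a(z_a,f(a))$. Such a flow exists exactly when the original equation holds. The resulting system has $(kh+2)|V|$ local equations, each in at most $k^2+2$ variables.

Let $|z|$ be the number of ones in $z$. Call $z$ *admissible* if $z_{a_0}=0$ and $|z|\in\{0,Q\}$.

*(a) A vector $z$ extends to a solution only if it is admissible. An admissible vector has an odd number of extensions.*

For consistent $f$, equations (3) say that $f(o)=|z|$ and $f(o)\in\{0,Q\}$ in $\mathbb F_q$. As $|z|<q$, the first assertion follows. If $z$ is admissible, the consistent $f$ with $f(o)=|z|$ form an affine space over $\mathbb F_q$, which contains a constant function. For each such $f$ the flows form a nonempty affine space. Since $q$ is odd, (a) follows.

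*(b) If $U\subseteq V$ and $|U|<h^k$, some consistent $f_U$ vanishes on $U$ and has $f_U(o)=1$.*

We use induction on the depth $j$ of the tree, with $h$ fixed and $|U|<h^j$. Depth 0 is trivial. At most $h-1$ children $o_i$ of the root have $h^{j-1}$ or more elements of $U$ below them. Choose $p$ of degree less than $h$ that vanishes at their indices and has $p(0)=1$. Put zero below these children. Below any other child $o_i$, put $p(i)$ times the function given by induction. This proves (b).

*(c) Let $S$ be a set of variables with $2|S|<h^k$. There is a set $U\subseteq V$, $|U|\le2|S|$, with the following property. If two admissible vectors $z,z'$ agree on $U$, some bijection between their extensions preserves the values of the variables in $S$.*

In each hypercube, delete the edges whose variables lie in $S$ and select a largest component. Put all vertices of the other components in $U$. Also put in $U$ each $a$ such that $z_a$ or $f(a)$ lies in $S$. A set containing at most half of the vertices of a hypercube has at least as many boundary edges as vertices. Each deleted edge borders at most two components, so $|U|\le2|S|$.

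Given an extension of $z$, replace $f$ by $f'=f+(|z'|-|z|)f_U$. The pair $(z',f')$ satisfies the consistency equations and (3), and agrees with $(z,f)$ on $U$. So in each hypercube the prescribed outflows change only on the selected component, and the changes sum to zero. Correct the flow along a fixed spanning tree of that component. No variable of $S$ changes, and exchanging $z$ and $z'$ gives the inverse map. This proves (c).

*(d) If $|U|<Q$, every 0/1 pattern on $U$ is taken by an even number of admissible vectors.*

We may assume $a_0\notin U$. Let $u=|U|$, and suppose the pattern has $i$ ones. It is taken by $\binom{2Q-1-u}{Q-i}$ admissible vectors with $|z|=Q$. Since $Q$ is a power of 2,
$$(1+\zeta)^{2Q-1-u}=(1+\zeta^Q)(1+\zeta)^{Q-1-u}\quad\text{in }\mathbb F_2[\zeta].$$
As $Q-1-u<Q-i\le Q$, the binomial coefficient is odd exactly when $i=0$. This is also exactly when $z=0$ has the pattern. This proves (d).

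Now encode each element of $\mathbb F_q$ by the $k^2+1$ bits of its representative in $\{0,\dots,q-1\}$. Each local equation, together with the validity of the encodings of its variables, can be tested by its own Boolean circuit with $k^{O(1)}$ gates of fan-in two. Introduce one more bit for each gate. Require that every gate is evaluated correctly, that every circuit accepts, and that $z_{a_0}=0$.

Let $\Omega$ be the resulting set. Its points correspond bijectively to the solutions of our system. It satisfies (i), with $|V|\le t\le 2^{k^2+k}k^{O(1)}$.

Let $\ell=|z|/Q$. Since $\binom{2Q-1}{Q}$ is odd, (a) gives (ii).

Finally, on $\Omega$ any $s$ bits are functions of a set $S$ of at most $(k^2+2)s$ variables, and $2|S|<2^{k^2-k}=h^k\le Q$. Fix values for these bits. By (c), the number of extensions of an admissible $z$ taking these values depends only on the restriction of $z$ to $U$. By (d), the total is even. □

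We next turn $\Omega$ into a family of infeasible integer programs such that no small set of integrality constraints detects the infeasibility of all of them. Step (a) of the proof adapts Razborov's rank method [17], in the form developed by Pitassi and Robere [16] and by de Rezende et al. [10].

**Lemma 4.** *Let $k$ be sufficiently large, $s=2^{k^2-2k}$ and $d=2^{s-1}$. There is a 0/1 matrix $M$ with $r\le2^{k^2+15k}$ rows, one of them all ones, and with distinct columns indexed by a set $X$ with $\log(|X|+1)\le2^{k^2+3k}$, such that the following holds. For every $T\in\mathbb Z^{d\times X}$ there is $\xi\in\{0,\frac12\}^X$ such that $T\xi$ and $M\xi$ are integral and $Mu=M\xi$ has no solution $u\in\mathbb Z^X_+$.*

*Proof.* Take $t,\Omega,\ell$ from Lemma 3. Let $\lambda=2^{4k+3}\ge8t/s$ and $X=\{0,1,\dots,\lambda\}^t$. For $v,y\in X$ define $\omega(v,y)\in\{0,1\}^t$ by
$$\omega(v,y)_i=1\iff v_i=y_i\ne0 .$$

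*(a) If $Y\in\mathbb F_2^{X\times X}$ satisfies $Y_{vy}=\ell(\omega(v,y))$ whenever $\omega(v,y)\in\Omega$, then $\operatorname{rank}Y\ge2^s$.*

Every $p:\{0,1\}^t\to\mathbb F_2$ is a multilinear polynomial. The coefficient of $\prod_{i\in J}\omega_i$ is the sum of $p$ over the points that vanish outside $J$. Let $p_0$ and $p_1$ be the indicator functions of $\Omega$ and of $\{\omega\in\Omega:\ell(\omega)=1\}$. By Lemma 3, $\deg p_0<t-s$ and $\deg p_1=t$.

Let $[p]$ be the matrix with entries $p(\omega(v,y))$. For the monomial on $J$, it is a Kronecker product with factor $E=\operatorname{diag}(0,1,\dots,1)$ in the positions of $J$ and the all-ones matrix $F$ in the other positions. This product has rank $\lambda^{|J|}$. Since $\binom tj\le(3t/j)^j\le(\lambda/2)^j$ for $j>s$,
$$\operatorname{rank}[p_0]\le\sum_{j>s}\binom tj\lambda^{t-j}\le2^{-s}\lambda^t .$$

Let $R$ be the matrix with rows $e_a-e_0$, $a=1,\dots,\lambda$. Then $RER^\top$ is the identity and $RFR^\top=0$. Hence $R^{\otimes t}[p_1](R^{\otimes t})^\top$ is the identity of order $\lambda^t$.

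The matrix $[p_1]$ is the entrywise product of $[p_0]$ and $Y$. Therefore
$$\lambda^t\le\operatorname{rank}[p_1]\le\operatorname{rank}[p_0]\cdot\operatorname{rank}Y,$$
which proves (a).

Let $I$ range over the empty set, the singletons of $\{1,\dots,t\}$, and the sets of coordinates of the constraints defining $\Omega$. The matrix $M$ has a row for each pair $(I,\sigma)$ with $\sigma\in\{0,\dots,\lambda\}^I$. Its entry in column $v$ is 1 exactly when $v_I=\sigma$. There are at most $(3t+1)(\lambda+1)^3$ rows, so the stated size bounds hold for large $k$. The empty set gives the all-ones row, and the singletons make the columns distinct.

For $y\in X$ let $X_y=\{v:\omega(v,y)\in\Omega\}$ and $\ell_y(v)=\ell(\omega(v,y))$. Fix $T\in\mathbb Z^{d\times X}$.

*(b) There are $y\in X$ and $S\subseteq X_y$ such that the columns of $\binom MT$ indexed by $S$ sum to an even vector, while $\sum_{v\in S}\ell_y(v)$ is odd.*

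Suppose not. Then, for every $y$, some vector in the row space of $\binom MT$ over $\mathbb F_2$ agrees with $\ell_y$ on $X_y$. These vectors are the columns of a matrix $Y$ of rank at most $r+d<2^s$. This contradicts (a), and (b) is proved.

Let $\xi$ be $\frac12$ on $S$ and 0 elsewhere. Then $M\xi$ and $T\xi$ are integral. Suppose that $Mu=M\xi$ with $u\in\mathbb Z^X_+$.

The number of constraints violated by $\omega(v,y)$, as a function of $v$, lies in the real row space of $M$. It is nonnegative and vanishes exactly on $X_y$. Since $\xi$ is supported on $X_y$, so is $u$. The function $\ell_y$ also lies in the real row space of $M$, and thus
$$\sum_{v\in X_y}\ell_y(v)u_v=\tfrac12\sum_{v\in S}\ell_y(v).$$
The left-hand side is an integer and the right-hand side is not. □

Define $d(D)$ by
$$\log d(D)=\sqrt{\log D}\cdot2^{-10\sqrt{\log\log D}}.$$
Thus $d(D)=2^{(\log D)^{1/2-o(1)}}$, which grows faster than every power of $\log D$.

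**Theorem 5.** *For every sufficiently large $D$ there is a nonempty pure integer corner polyhedron with one row and determinant $D$ such that*

*(i) for every integer matrix $W$ with at most $d(D)$ rows, $P_W$ contains a point with $x_N\in[0,1]^N$;*

*(ii)* corner$(B)$ *has a valid inequality $\gamma x_N\ge1$ with $\gamma\ge0$ and $\sum_{j\in N}\gamma_j\le D^{-1+o(1)}$.*

*Consequently the minimum of $\gamma x_N$ is at least 1 on* corner$(B)$*, but at most $D^{-1+o(1)}$ on the points of $P(B)$ that satisfy all intersection cuts of dimension at most $d(D)$.*

*Proof.* Let $k$ be the largest integer with $2k^2+20k\le\log\log D$. Then
$$k\le\sqrt{\tfrac12\log\log D}\qquad\text{and}\qquad k^2-2k>\tfrac12\log\log D-14k-11 .$$
Since $14/\sqrt2<10$, the number $d$ of Lemma 4 is at least $d(D)$ for large $D$.

Take $M$ from that lemma, with the all-ones row last. Put
$$\tau=|X|+1,\qquad L=\tau^r,\qquad w_v=\sum_{i=1}^r\tau^{i-1}M_{iv}\quad(v\in X).$$
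The $w_v$ are distinct, and $\tau^{r-1}\le w_v<2\tau^{r-1}$. Let $\Gamma$ be the set of integers in $[1,L]$ that are not nonnegative integer combinations of the $w_v$. It contains 1 and 2.

*(a) Each vector $\xi$ given by Lemma 4 satisfies $w\xi\in\Gamma$.*

The number $w\xi$ is an integer in $[0,L]$. Suppose that $wu=w\xi$ with $u\in\mathbb Z_+^X$. Then $\sum_vu_v\le2\sum_v\xi_v<\tau$. So $Mu$ and $M\xi$ both list the digits of $w\xi$ in base $\tau$, and $Mu=M\xi$. This contradiction proves (a).

Let $\beta=4L+1$. We have $\log\beta\le2^{2k^2+19k}\le2^{-k}\log D$, so $\beta<D$ and $\beta=D^{o(1)}$. Our corner polyhedron is given by the row

$$Dx_0+\sum_{v\in X}2w_vx_v+\sum_{e\in\Gamma}(\beta-2e)x_e=\beta, \tag{4}$$

with $x_0$ basic. Denote the nonbasic coefficients by $a_j$, $j\in N$. They are distinct positive integers less than $\beta$. They include the coprime numbers $\beta-2$ and $\beta-4$, so corner$(B)$ is nonempty.

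*(b) The inequality $\sum_{j\in N}a_jx_j\ge D$ is valid for* corner$(B)$.

It suffices to show that $x_0\le-1$ in every integer solution of (4) with $x_N\ge0$. Since $D>\beta$, we have $x_0\le0$. Suppose that $x_0=0$. As $\beta$ is odd, some $x_e$ with $e\in\Gamma$ is positive. All coefficients of these variables exceed $\beta/2$, so $x_e=1$ and the others vanish. Then $\sum_vw_vx_v=e$, contrary to $e\in\Gamma$. This proves (b).

Taking $\gamma_j=a_j/D$ gives (ii), because $\sum_j\gamma_j\le\beta^2/D$.

For (i), let $T$ consist of the columns of $W$ indexed by $X$, padded with zero rows if necessary, and take $\xi$ from Lemma 4. Set $x_v=\xi_v$ for $v\in X$. Set $x_e=1$ for $e=w\xi$, which lies in $\Gamma$ by (a). Set all other variables to zero. This point satisfies (4), and $Wx$ is $T\xi$ plus a column of $W$. Hence it belongs to $P_W$.

Intersection cuts have nonnegative coefficients. By (i) and Lemma 1, the point of $P(B)$ with $x_N=(1,\dots,1)$ satisfies all those of dimension at most $d(D)$. The last assertion follows. □

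By Lemma 2, the gap $D^{1-o(1)}$ is best possible up to the $o(1)$ term. Statement (i) gives the same gap for the lattice closure of dimension $d\le d(D)$, and hence for all cuts from $d$ simultaneous split disjunctions. The theorem is asymptotic: the construction requires very large $D$.

We turn to the upper bound. Step (a) below is a unique-neighbor argument, as used for expander codes [20]. The use of a bipartite incidence matrix in step (b) comes from [2, 15]. The gain over [15] comes from treating variables with large and small cut coefficients separately.

**Theorem 6.** *Every rational inequality $\gamma x_N\ge1$ that is valid for a nonempty pure integer corner polyhedron of determinant $D\ge2$ is dominated by an intersection cut of dimension $O(D^{1/3}\log^{2/3}D)$.*

*Proof.* For $J\subseteq N$, let $H$ be the group generated by the $g_j$, $j\in J$, and let $\Delta=|H|$. Consider a matrix $U\in\mathbb Z^{p\times J}$ and a homomorphism $\theta:\mathbb Z^p\to H$ that sends column $j$ of $U$ to $g_j$. Call $(U,\theta)$ *exact* if, for every $x\in\mathbb R^J_+$ with $Ux$ integral, some $x'\in\mathbb Z^J_+$ satisfies
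$$\sum_{j\in J}x'_jg_j=\theta(Ux),\qquad \gamma x'\le\gamma x .$$
We show by induction on $\Delta$ that there is an exact pair with $p=O(\Delta^{1/3}\log^{2/3}\Delta)$. For $\Delta=1$ take $p=0$.

Let $\Delta\ge2$. Among indices with the same $g_j$ we may keep one with least $\gamma_j$, and afterwards give the others the same column. So assume that $|J|\le\Delta$.

The *cost* of $g\in H$ is the least value of $\gamma x'$ over $x'\in\mathbb Z_+^J$ with $\sum_jx'_jg_j=g$. Let $\mu$ be the largest cost, and put
$$\kappa=\lceil(\Delta/\log\Delta)^{1/3}\rceil,\qquad J_1=\{j\in J:\gamma_j\ge\mu/(2\kappa)\},\qquad J_2=J\setminus J_1 .$$

*(a) There is an integer matrix $U_1$ with $O(\kappa\log\Delta)$ rows such that every $x\in\mathbb R^{J_1}_+$ with $\sum_jx_j<2\kappa$ and $U_1x$ integral is itself integral.*

Choose $\sigma=\lceil\log(3\Delta)\rceil$ independent uniformly random maps from $J_1$ to a set of size $64\kappa$. For each map and each value, let the incidence vector of the preimage be a row of $U_1$.

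Let $S\subseteq J_1$ with $1\le|S|\le4\kappa$, and reveal the $\sigma|S|$ images of its elements one at a time. Each falls in a row already met with conditional probability at most $1/16$. So $S$ meets at most $\sigma|S|/2$ rows with probability at most
$$2^{\sigma|S|}16^{-\sigma|S|/2}\le(3\Delta)^{-|S|}.$$
These bounds sum to at most $1/2$. We may therefore assume that every such $S$ meets more than $\sigma|S|/2$ rows.

For $x$ as in (a), the entries of $U_1x$ are nonnegative integers with sum less than $2\kappa\sigma$. Hence the support of $x$ meets fewer than $2\kappa\sigma$ rows, and so has fewer than $4\kappa$ elements. If the set of fractional coordinates were nonempty, it would meet some row exactly once. That entry of $U_1x$ would be fractional. This proves (a).

Append to $U_1$ at most $\log\Delta$ rows expressing the $g_j$, $j\in J_1$, as integer combinations of a smallest generating set of $H$. These rows define a homomorphism $\theta_1$ that sends column $j$ to $g_j$.

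*(b) If the $g_j$, $j\in J_2$, generate $H$, then $J_2$ has an exact pair $(U_2,\theta_2)$ with $O(\sqrt{\Delta\log\Delta/\kappa})$ rows.*

Let $Y=\{0\}\cup\{g_j:j\in J_2\}$ and $Z=Y+Y$. Every element of the $\kappa$-fold sumset $\kappa Z$ has cost less than $\mu$, so $\kappa Z\ne H$. The stabilizer $H_0$ of $\kappa Z$ is thus a proper subgroup. Since $Z$ contains 0 and generates $H$, we get $|Z+H_0|\ge2|H_0|$. Kneser's theorem (see [14, Chapter 4]) gives
$$\Delta\ge|\kappa Z|\ge\kappa|Z+H_0|-(\kappa-1)|H_0|\ge\kappa|Z|/2 .$$

Let $\rho=\lceil\sqrt{|Z|\ln(2\Delta)}\,\rceil$. We claim that $Y\subseteq Y_1-Y_2$ for two sets $Y_1,Y_2\subseteq H$ of size at most $\rho$. This is clear if $|Y|\le\rho$. Otherwise let $Y_2$ be any $\rho$ elements of $Y$, and let $Y_1$ consist of $\rho$ independent uniform samples from $Z$. For $g\in Y$, the set $g+Y_2\subseteq Z$ misses $Y_1$ with probability at most $\exp(-\rho^2/|Z|)\le1/(2\Delta)$. So some choice works for all $g$.

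Represent each $j\in J_2$ by an edge between $y_1\in Y_1$ and $y_2\in Y_2$ with $g_j=y_1-y_2$. Let $U_2$ be the incidence matrix of this bipartite graph. Let $\theta_2$ send the unit vectors of $y_1$ and $y_2$ to $y_1$ and $-y_2$ respectively. The matrix $U_2$ is totally unimodular. So when $U_2x$ is integral, $\gamma$ is minimized over $\{x'\ge0:U_2x'=U_2x\}$ at an integer point. This proves (b).

If the $g_j$, $j\in J_2$, generate a proper subgroup of $H$, take $(U_2,\theta_2)$ from the induction hypothesis instead. In both cases let $U$ be block diagonal with blocks $U_1,U_2$, and let $\theta=\theta_1+\theta_2$.

*(c) The pair $(U,\theta)$ is exact.*

Let $x\ge0$ with $Ux$ integral. If $\gamma x\ge\mu$, the required $x'$ exists by the definition of $\mu$. Otherwise $\sum_{j\in J_1}x_j<2\kappa$, so the coordinates in $J_1$ are integers by (a). Keep them, and replace the others using the exactness of $(U_2,\theta_2)$. This proves (c).

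Each level of the induction contributes $O(\Delta^{1/3}\log^{2/3}\Delta)$ rows, and $\Delta$ at least halves from one level to the next. So $N$ has an exact pair $(U,\theta)$ with $p=O(D^{1/3}\log^{2/3}D)$ rows.

It remains to construct $W$. Let $\Lambda=\{v\in\mathbb Z^n:Av=0\}$. The lattice $\{Uv_N:v\in\Lambda\}$ spans the column space of $U$ and has rank $d\le p$. Let $\psi$ be a linear isomorphism from that space to $\mathbb R^d$ that maps the lattice onto $\mathbb Z^d$. Since $\Lambda$ is a direct summand of $\mathbb Z^n$, some $W\in\mathbb Z^{d\times n}$ satisfies $Wv=\psi(Uv_N)$ on $\Lambda$, and hence on $\ker A$.

Fix an integer point $x^0\in P(B)$. For $x\in P_W$, the vector $W(x-x^0)$ is integral, so $Ux_N=U(x^0+v)_N$ for some $v\in\Lambda$. Thus $Ux_N$ is integral and $\theta(Ux_N)=\bar g$. Exactness and the validity of the inequality give $\gamma x_N\ge\gamma x'\ge1$. Lemma 1 completes the proof. □

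The two theorems leave open whether the dimension needed for facets can be as large as a fixed positive power of $D$. They give the following range.

**Corollary 7.** *Let $\delta(D)$ be the least $d$ such that every nontrivial facet of every nonempty pure integer corner polyhedron of determinant $D$ is defined by a $d$-dimensional intersection cut. As $D\to\infty$,*
$$2^{(\log D)^{1/2-o(1)}}\le\delta(D)\le O(D^{1/3}\log^{2/3}D).$$
*The lower bound holds already for a master cyclic group polyhedron of order $D$ with a suitable right-hand side.*

*Proof.* A nontrivial facet-defining inequality $\gamma x_N\ge1$ is rational and is dominated by no other valid inequality [8]. So the upper bound follows from Theorem 6.

For the lower bound, add the missing columns to (4) to obtain the master row
$$Dx_0+\sum_{j=1}^{D-1}jx_j=\beta .$$
The polyhedron of Theorem 5 is the face of the master polyhedron on which the new variables vanish. Consider the solution of the master row whose old nonbasic variables equal 1 and whose new variables equal 0. By Theorem 5(i) and Lemma 1, it satisfies every intersection cut of dimension at most $d(D)$ for the master row. By Theorem 5(ii), it lies outside the master polyhedron. It therefore violates a nontrivial facet-defining inequality, which cannot be one of these cuts. □

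## References

[1] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, arXiv:1705.02015.

[2] J. Bader, R. Hildebrand, R. Weismantel and R. Zenklusen, Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix, arXiv:1508.02940.

[3] E. Balas, Intersection cuts – A new type of cutting planes for integer programming, *Operations Research 19* (1971) 19–39.

[4] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Mathematics of Operations Research 35* (2010) 704–720.

[5] A. Basu and M. Molinaro, Characterization of the split closure via geometric lifting, arXiv:1701.06679.

[6] M. Ben-Or, S. Goldwasser and A. Wigderson, Completeness theorems for non-cryptographic fault-tolerant distributed computation, *Proceedings of STOC* (1988) 1–10.

[7] A. Cevallos, S. Weltge and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, arXiv:1712.02176.

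[8] M. Conforti, G. Cornuéjols and G. Zambelli, Every nontrivial facet-defining inequality for the corner polyhedron is an intersection cut, manuscript (August 2009).

[9] S. Dash, O. Günlük and D.A. Morán R., Lattice closures of polyhedra, *Mathematical Programming 181* (2020) 119–147.

[10] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, arXiv:2001.02144.

[11] P. Frankl and R.M. Wilson, Intersection theorems with geometric consequences, *Combinatorica 1* (1981) 357–368.

[12] R.E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications 2* (1969) 451–558.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, Zero-knowledge from secure multiparty computation, *Proceedings of STOC* (2007) 21–30.

[14] M.B. Nathanson, *Additive Number Theory: Inverse Problems and the Geometry of Sumsets*, Springer (1996).

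[15] J. Paat, M. Schlöter and R. Weismantel, The integrality number of an integer program, arXiv:1904.06874.

[16] T. Pitassi and R. Robere, Lifting Nullstellensatz to monotone span programs over any field, *Proceedings of STOC* (2018) 1207–1219.

[17] A.A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, *Combinatorica 10* (1990) 81–93.

[18] J. Schade, M. Sinha and S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711.

[19] A. Shamir, How to share a secret, *Communications of the ACM 22* (1979) 612–613.

[20] M. Sipser and D.A. Spielman, Expander codes, *IEEE Transactions on Information Theory 42* (1996) 1710–1722.

[21] G.S. Tseitin, On the complexity of derivation in propositional calculus, *Studies in Constructive Mathematics and Mathematical Logic, Part II* (1968) 115–125.
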